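# How Many Data Does It Take to Break a Representer Theorem?

Claude

*Autonomous unpublished manuscript*

## Incomplete normed spaces

### Abstract

A Banach space admits a representer theorem for all continuous linear measurements exactly when it is reflexive, and problems with a single measurement already decide this. We show how badly this can fail in real normed spaces which are not complete. We construct a smooth normed space, with a norm arbitrarily close to an inner product norm, in which the representer theorem holds for every single measurement. For every finite family of at least two linearly independent measurements it fails on a nonempty open set of outputs, whatever the regulariser. In particular every continuous functional attains its norm, but no closed subspace of finite codimension at least two is proximinal. We also show that every infinite dimensional separable reflexive space has a proper dense subspace on which, after a small change of norm, the theorem holds up to any prescribed number of measurements and no further, or for every number. In the opposite direction, in a separable normed space, validity for all pairs of measurements implies validity for almost every finite family of nondegenerate Gaussian measurements.

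**Keywords:** representer theorem, regularised interpolation, reflexivity, norm attaining functionals, proximinal subspaces

## 1 Introduction

Many learning methods select a function from a normed space $V$ by solving a *regularised interpolation problem*

$$\min\{\Omega(f) : f\in V,\ L_i(f)=y_i \text{ for } i=1,\dots,m\}. \tag{1}$$

Here the measurements $L_i$ are continuous linear functionals, the outputs $y_i$ are real numbers and $\Omega\colon V\to\mathbb R$ is a regulariser. A *representer theorem* asserts that some solution has a dual element in the span of the $L_i$.

The regularisers with this property were described for Hilbert spaces by Argyriou, Micchelli and Pontil [1] and by Dinuzzo and Schölkopf [3]. Schlegel carried the theory over to uniform Banach spaces [12] and then to reflexive ones [13]. He also showed in [13, Section 4.2] that among Banach spaces one cannot go further. By James's theorem [6] a non-reflexive Banach space has a functional outside the range of the duality mapping, and this one measurement defeats every regulariser. For such spaces he later developed approximate statements [14].

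Thus a Banach space has a representer theorem either for every number of measurements or not even for one. The argument depends on completeness, while problem (1) does not. Hypothesis spaces made of finite expansions in a dictionary, for example, are usually incomplete. James [7] found an incomplete normed space on which every continuous functional attains its norm, so that the obstruction used in [13] is absent. We ask whether the representer theorem then follows and, if not, how many measurements have to be tested.

Say that $V$ has property $(R_m)$ if some regulariser has a representer theorem for all problems with $m$ measurements. We prove the following.

1. There is a space with $(R_1)$ in which the representer theorem fails for *every* family of $m\ge2$ independent measurements, on a nonempty open set of outputs (Theorem 3.4).
2. Property $(R_m)$ does not imply $(R_{m+1})$ for any $m$, and all these properties together do not imply completeness. Examples exist inside every infinite dimensional separable reflexive space, after an arbitrarily small renorming (Theorem 3.6).
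3. The total failure in item 1 cannot occur at a later stage. A separable space with $(R_2)$ has a representer theorem for almost every finite family of random measurements (Theorem 4.3).

The closest earlier results come from approximation theory. Read [10] constructed a Banach space without proximinal subspaces of finite codimension at least two. In his space, and in those of Kadets, López, Martín and Werner [8], norm attaining functionals are scarce: they contain no two dimensional subspace (see Rmoutil [11] for Read's space). In our first example *all* continuous functionals attain their norm. For an individual subspace, the gap between norm attainment and proximinality was studied by Indumathi [5] and Rmoutil [11]. To our knowledge, no space was known in which this gap occurs for all subspaces of finite codimension at least two, and it was not known that the properties $(R_m)$ are distinct. Blatter [2] showed that completeness does follow if every nonempty closed convex set has an element of least norm.

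We borrow two ideas. From [7] we take a reflexive ball whose extreme points span a proper subspace. From [8, 10] we take the addition of an infinite sum of short segments, together with the use of their sign patterns. The difficulty in combining them is that such a ball has infinite dimensional faces, which can absorb the segments. Lemma 3.2 deals with this.

Section 2 translates $(R_m)$ into a condition on faces of the unit ball. Section 3 contains the two constructions. Section 4 treats Tikhonov regularisation and shows in what sense the constructions are optimal.

## 2 Preliminaries

All spaces are real. We write $V$ for a normed space, $\mathcal B$ for its completion and $K$ for the closed unit ball of $\mathcal B$. We identify $V^*$ with $\mathcal B^*$. The duality mapping is

$$J(f)=\{L\in V^* : L(f)=\|f\|^2,\ \|L\|=\|f\|\}.$$

Given measurements $L_1,\dots,L_m$, we put $\Lambda=(L_1,\dots,L_m)\colon\mathcal B\to\mathbb R^m$.

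Since $V$ is dense, $\Lambda V=\Lambda\mathcal B$. Hence $\Lambda$ has a linear right inverse $R\colon\Lambda\mathcal B\to V$. If $f_k\in V$ converges to $f$, then so does $f_k+R\Lambda(f-f_k)$. This shows that

$$V\cap\Lambda^{-1}(y)\ \text{ is dense in }\ \Lambda^{-1}(y)\quad\text{for every }y. \tag{2}$$

### 2.1 Regularised interpolation

We use the notion of admissibility from [13], keeping track of the number of measurements.

**Definition 2.1.** A regulariser $\Omega\colon V\to\mathbb R$ is *$m$-admissible* if, for all $L_1,\dots,L_m\in V^*$ and all $y\in\Lambda V$, problem (1) has a solution $f$ with
$$J(f)\cap\operatorname{span}\{L_1,\dots,L_m\}\neq\emptyset.$$
The space $V$ has *property $(R_m)$* if an $m$-admissible regulariser exists.

Measurements may be repeated, so $(R_{m+1})$ implies $(R_m)$. The next lemma is standard; compare [9, 13].

**Lemma 2.2.** *Let $f\in V$ and $\Lambda f=y$. The following are equivalent.*

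1. *$J(f)$ meets $\operatorname{span}\{L_1,\dots,L_m\}$.*
2. *$f$ has minimal norm among the solutions of $\Lambda g=y$ in $\mathcal B$.*
3. *$f$ has minimal norm among the solutions of $\Lambda g=y$ in $V$.*

**Proof.** If $L\in J(f)$ lies in the span and $\Lambda g=y$, then $\|f\|^2=L(g)\le\|f\|\,\|g\|$. So 1 implies 2, and 2 clearly implies 3.

Under 3, the distance from $f$ to $V\cap\ker\Lambda$ is $\|f\|$. The Hahn–Banach theorem gives $L\in J(f)$ vanishing on this subspace, and such an $L$ is a combination of the $L_i$. ∎

Consequently $(R_m)$ holds exactly when every feasible problem with $m$ measurements has a minimal norm interpolant in $V$. In that case every nondecreasing function of the norm is $m$-admissible. Equivalently, every closed subspace of codimension at most $m$ is *proximinal*, meaning that it contains a nearest point to each element of $V$.

### 2.2 Faces of the unit ball

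For a nonempty weakly compact convex set $C$ and a functional $L$, let $C(L)$ be the set where $L$ attains its maximum on $C$. Define iterated faces by

$$C(L_1,\dots,L_k)=\bigl(C(L_1,\dots,L_{k-1})\bigr)(L_k).$$

These are nonempty weakly compact faces of $C$. The iterated face of a Minkowski sum is the sum of the corresponding iterated faces.

We use the following classical results; see [4, 6].

- (Krein–Milman and Milman.) If a weakly compact convex set is the closed convex hull of a weakly compact set $A$, then its extreme points lie in $A$. Each of its closed faces is the closed convex hull of the points of $A$ in that face.
- (James.) A Banach space on which every continuous functional attains its norm is reflexive.
- (Mazur.) A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set.

Criteria for proximinality in terms of iterated faces go back to Indumathi [5]. We prove the version we need.

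**Proposition 2.3.** *The space $V$ has $(R_m)$ if and only if $\mathcal B$ is reflexive and $V$ meets $K(L_1,\dots,L_m)$ for all $L_1,\dots,L_m\in V^*$.*

**Proof.**

***Part 1:*** *(Necessity)* For $L\ne0$, a minimal norm solution of $L(f)=1$ has norm $1/\|L\|$. So every functional attains its norm, and $\mathcal B$ is reflexive.

Let $F=K(L_1,\dots,L_m)$. If all $L_i$ vanish, then $0\in F$. Otherwise we may move the zero functionals to the end and assume $L_1\neq0$. The map $\Lambda$ has a constant value $y$ on $F$, and $F=K\cap\Lambda^{-1}(y)$. As $y_1=\|L_1\|$, every solution of $\Lambda f=y$ has norm at least one. So $F$ is the set of minimal norm interpolants in $\mathcal B$, and it meets $V$ by Lemma 2.2.

***Part 2:*** *(Sufficiency)* Minimal norm interpolants exist in $\mathcal B$. By scaling, it suffices to show that $\Lambda(K\cap V)$ equals the compact convex set $Q=\Lambda K\subset\mathbb R^m$.

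Let $y$ be an extreme point of $Q$. In any face of positive dimension which contains it, $y$ is a relative boundary point, and a supporting form at $y$ cuts out a face of smaller dimension. Hence $\{y\}=Q(c_1,\dots,c_m)$ for some linear forms $c_i$. Then
$$K\cap\Lambda^{-1}(y)=K(c_1\circ\Lambda,\dots,c_m\circ\Lambda)$$
meets $V$. The convex set $\Lambda(K\cap V)$ therefore contains all extreme points of $Q$. Since $Q$ is finite dimensional, the two sets are equal. ∎

## 3 Failure of Representer Theorems

### 3.1 Failure for every pair of measurements

In this subsection we work in $\ell^2$, with Euclidean norm $|\cdot|$ and closed unit ball $D$. We identify functionals with sequences and write $x[i]$ and $L[i]$ for coordinates. The unit ball of our space will be a sum $K_0+Z$. We begin with three lemmas about the summands.

Fix $0<\varepsilon<1/4$, put $\delta_i=\varepsilon2^{-i}$, and let

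$$A=\{x\in\ell^2 : x[i]\in\delta_i\mathbb Z\text{ and }|x[i]|\le2\text{ for all }i\}.$$

Choose numbers
$$s_{ik}\in\bigl(k\delta_i,(k+1)\delta_i\bigr),\qquad i\ge1,\ k\ge0,$$
which are algebraically independent over $\mathbb Q$. They can be chosen one at a time, since each choice excludes only countably many values. We call them *slopes*.

Let $\Phi_i\colon\mathbb R\to\mathbb R$ be the even convex function with $\Phi_i(0)=0$ and with slope $s_{ik}$ on $[k\delta_i,(k+1)\delta_i]$. Set

$$\Phi(x)=\sum_i\Phi_i(x[i]),\qquad K_0=\{x\in\ell^2:\Phi(x)\le\tfrac12\}.$$

**Lemma 3.1.** *The set $K_0$ is closed, convex and symmetric, and has the following properties.*

1. *$(1-\varepsilon)D\subset K_0\subset(1+2\varepsilon)D$.*
2. *Every extreme point of $K_0$ lies in $\operatorname{span}A$.*
3. *Every $L\neq0$ has a positive multiple $\hat L$ with $|\hat L|<2$ such that $x[i]\in\delta_i\mathbb Z$ for all $x\in K_0(L)$ and all $i$ outside*
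$$I(L)=\{i : |\hat L[i]|=s_{ik}\text{ for some }k\}.$$

**Proof.** Every subgradient of $\Phi_i$ at $t$ is within $\delta_i$ of $t$. Hence $|\Phi_i(t)-t^2/2|\le\delta_i|t|$, and so
$$\bigl|\Phi(x)-\tfrac12|x|^2\bigr|\le\varepsilon|x|.$$
Thus $\Phi$ is a continuous even convex function, and 1 follows.

Suppose two coordinates of $x\in K_0$ lie outside their lattices $\delta_i\mathbb Z$. Then $\Phi$ is locally affine in those two coordinates, so it is constant on a segment with midpoint $x$. An extreme point therefore differs from an element of $A$ in at most one coordinate. As $\operatorname{span}A$ contains the unit vectors, this proves 2.

Since $\Phi(0)<1/2$, the Lagrange multiplier theorem for convex problems gives $\mu\ge0$ such that every $x\in K_0(L)$ maximises $L-\mu\Phi$ on $\ell^2$. As $L\ne0$, we have $\mu>0$. Put $\hat L=L/\mu$. Varying one coordinate shows that $\hat L[i]\in\partial\Phi_i(x[i])$. This gives $|\hat L|\le|x|+\varepsilon<2$. If $x[i]\notin\delta_i\mathbb Z$, it also shows that $|\hat L[i]|$ is one of the $s_{ik}$. ∎

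Fix such an $\hat L$ for each $L\ne0$. Partition the positive integers into blocks $B_1,B_2,\dots$, where $B_n$ has $2n^2$ elements. Call a set of indices *large* if it contains at least $2n$ elements of $B_n$ for infinitely many $n$. Call $L\neq0$ *good* if the complement of $I(L)$ is large, and *bad* otherwise.

If $N_1,\dots,N_k$ are bad, then for all sufficiently large $n$ at least $2n^2-2nk$ elements of $B_n$ belong to every $I(N_l)$. Therefore

$$I(N_1)\cap\dots\cap I(N_k)\ \text{ is infinite whenever }N_1,\dots,N_k\text{ are bad}. \tag{3}$$

The next lemma is what allows us to treat every family of measurements, and not just a generic one.

**Lemma 3.2.** *Every subspace $M\subset\ell^2$ of finite dimension $m\ge2$ has a nonempty relatively open subset consisting of good functionals.*

**Proof.** If the bad elements of $M$ do not span $M$, take the complement of their span. Otherwise choose a basis $N_1,\dots,N_m$ of $M$ consisting of bad functionals, and put $I_0=\bigcap_l I(N_l)$.

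***Part 1:*** *(Choice of a linear form on $M$)* For $i\in I_0$ define $\tau^i\in\{0,\pm1\}^m$ by

$$\tau^i_l=\begin{cases}\operatorname{sgn}\hat N_l[i]&\text{if }|\hat N_l[i]|=|\hat N_1[i]|,\\0&\text{otherwise.}\end{cases}$$

There is a vector $\tau$ such that
$$\{i\in I_0\cap I(L):\tau^i=\tau\}\ \text{ is infinite for every bad }L\in M. \tag{4}$$
Otherwise we could choose, for each of the finitely many $\tau$, a bad $L_\tau$ for which this set is finite. Then $I_0\cap\bigcap_\tau I(L_\tau)$ would be finite, contrary to (3).

Define a linear form $\varphi$ on $M$ by $\varphi(\hat N_l)=\tau_l$. It is nonzero because $\tau_1\neq0$.

***Part 2:*** *(For bad $L\in M$ we have $\varphi(\hat L)\in\{0,\pm1\}$)* Write $\hat L=\sum_l a_l\hat N_l$. For $i\in I_0\cap I(L)$, the identity

$$\hat L[i]-\sum_{l=1}^m a_l\hat N_l[i]=0 \tag{5}$$

is a linear relation among slopes with first index $i$. Its coefficients lie in $\mathbb Q(a_1,\dots,a_m)$. Collect equal slopes, and call the relation trivial if all resulting coefficients vanish.

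At most $m$ indices give nontrivial relations. Indeed, suppose $m+1$ of them do, and let $d$ be the total number of distinct slopes in these relations. Each relation expresses one slope through the $a_l$ and the other slopes with the same first index. The field generated by the $d$ slopes and the $a_l$ is then generated by $d-(m+1)+m=d-1$ elements. This contradicts the algebraic independence of the slopes.

By (4), some index $i$ with $\tau^i=\tau$ gives a trivial relation. The coefficient of the slope $|\hat N_1[i]|$ in (5) is $\kappa-\sum_l\tau_la_l$, where $\kappa\in\{0,\pm1\}$ is the contribution of $\hat L[i]$. Hence $\varphi(\hat L)=\kappa$.

***Part 3:*** *(The open set)* The set
$$\{L\in M:0<|\varphi(L)|<|L|/2\}$$
is open in $M$, and it is nonempty because $m\ge2$. Its elements satisfy $0<|\varphi(\hat L)|<|\hat L|/2<1$, so they are good. ∎

We now choose the segments which make up $Z$. They have to remain independent of $\operatorname{span}A$ even when only a large set of coordinates is visible.

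**Lemma 3.3.** *There are a sequence $(w_j)$, dense in $D$, and numbers $r_j>0$ with $\sum_j r_j\le\varepsilon$, such that the operator*
$$T\colon\ell^\infty\to\ell^2,\qquad T\gamma=\sum_j\gamma_jr_jw_j,$$
*has the following property. If $T\gamma$ agrees with an element of $\operatorname{span}A$ on a large set of coordinates, then $\gamma=0$.*

**Proof.** Let $\mathcal P_n$ be the set of pairs $(S,W)$ such that $S\subset B_n$ has $2n$ elements and $W\subset\mathbb R^S$ is spanned by the restrictions of at most $n$ elements of $A$. The elements of $A$ have only finitely many restrictions to $S$, so $\mathcal P_n$ is finite.

We choose the $w_j$ inductively so that

$$w_j|_S\notin W+\operatorname{span}\{w_1|_S,\dots,w_{j-1}|_S\}\qquad\text{for all }n\ge j\text{ and }(S,W)\in\mathcal P_n.$$

The space on the right has dimension at most $2n-1$. Thus $w_j$ only has to avoid countably many proper closed subspaces of $\ell^2$. By Baire's theorem we can take it in the $j$-th member of a countable base of nonempty open subsets of the interior of $D$. This makes the sequence dense.

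As $\mathcal P_n$ is finite, there is $\theta_n>0$ with

$$\operatorname{dist}\Bigl(\sum_{j\le n}t_jw_j|_S,\ W\Bigr)\ge\theta_n\max_{j\le n}|t_j|\qquad\text{for all }t\in\mathbb R^n\text{ and }(S,W)\in\mathcal P_n.$$

Choose $r_j>0$ so small that $\sum_jr_j\le\varepsilon$ and $\sum_{j>n}r_j\le\theta_n/n$ for every $n$.

Suppose $T\gamma$ agrees on a large set with a combination of $k$ elements of $A$. For infinitely many $n\ge k$ there is then $(S,W)\in\mathcal P_n$ with $(T\gamma)|_S\in W$. For these $n$,

$$\theta_n\max_{j\le n}|\gamma_j|r_j\le\Bigl|\sum_{j>n}\gamma_jr_jw_j\Bigr|\le\|\gamma\|_\infty\frac{\theta_n}{n}.$$

Dividing by $\theta_n$ and letting $n\to\infty$ gives $\gamma=0$. ∎

We can now prove the first main result.

**Theorem 3.4.** *For every $\eta>0$ there are a smooth norm on $\ell^2$ with*
$$(1+\eta)^{-1}|x|\le\|x\|\le(1+\eta)|x|$$
*and a dense subspace $V$ which, with this norm, has the following properties.*

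1. *$V$ has $(R_1)$, and $J$ maps $V$ onto $V^*$.*
2. *Let $m\ge2$ and let $L_1,\dots,L_m\in V^*$ be linearly independent. Then there is a nonempty open set of $y\in\mathbb R^m$ for which $\Lambda f=y$ has solutions in $V$, but none with a dual element in $\operatorname{span}\{L_1,\dots,L_m\}$.*

*In particular, every continuous functional on $V$ attains its norm, and no closed subspace of $V$ of finite codimension at least two is proximinal.*

**Proof.**

***Part 1:*** *(The norm)* The set $Z=\{T\beta:\|\beta\|_\infty\le1\}$ is compact, convex and symmetric. Put $K=K_0+Z$. Then
$$(1-\varepsilon)D\subset K\subset(1+3\varepsilon)D,$$
so for small $\varepsilon$ the set $K$ is the unit ball of a norm with the stated bounds. The dual norm is

$$\|L\|=\max_{K_0}L+\sum_jr_j|L(w_j)|.$$

Suppose $\|L+L'\|=\|L\|+\|L'\|$ with $L,L'\neq0$. Then $L(w_j)L'(w_j)\ge0$ for all $j$. By density $L(w)L'(w)\ge0$ for all $w$, so $L'$ is a positive multiple of $L$. The dual norm is thus strictly convex, and the norm is smooth.

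***Part 2:*** *(The subspace)* For each $L\neq0$ choose an extreme point $x(L)$ of $K_0$ lying in $K_0(L)$. By symmetry we can arrange that $x(tL)=\operatorname{sgn}(t)\,x(L)$ for $t\ne0$. With the convention $\operatorname{sgn}0=0$, put

$$\sigma(L)=\bigl(\operatorname{sgn}L(w_j)\bigr)_j,\qquad v(L)=x(L)+T\sigma(L),\qquad V=\operatorname{span}\{v(L):L\neq0\}.$$

We have $v(L)\in K_0(L)+Z(L)=K(L)$. In particular no nonzero functional vanishes on $V$, so $V$ is dense. Moreover $L\in J(\|L\|v(L))$. Together with Proposition 2.3 this proves 1.

***Part 3:*** *(If $L$ is good, then $V\cap K(L)=\{v(L)\}$)* Let $f\in V\cap K(L)$. As an element of $K(L)$ it has the form
$$f=x+T\beta,\qquad x\in K_0(L),\quad\|\beta\|_\infty\le1,$$
where $\beta_j=\operatorname{sgn}L(w_j)$ whenever $L(w_j)\neq0$. As an element of $V$ it has the form
$$f=\sum_{l=1}^k\alpha_lv(N_l).$$
We may assume that no two $N_l$ are proportional and that $N_1=L$, allowing $\alpha_1=0$. Comparing the two expressions gives

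$$T\Bigl(\beta-\sum_l\alpha_l\sigma(N_l)\Bigr)=\sum_l\alpha_lx(N_l)-x.$$

By Lemma 3.1, each $x(N_l)$ lies in $\operatorname{span}A$, and $x$ agrees with an element of $A$ outside $I(L)$. The complement of $I(L)$ is large, so Lemma 3.3 yields $\beta=\sum_l\alpha_l\sigma(N_l)$.

Consider the function
$$g(w)=(\alpha_1-1)\operatorname{sgn}N_1(w)+\sum_{l\ge2}\alpha_l\operatorname{sgn}N_l(w)$$
on the interior of $D$ with the kernels of the $N_l$ removed. It is locally constant and vanishes at every $w_j$ in its domain. Hence it vanishes identically.

Each hyperplane $\ker N_l$ contains an interior point of $D$ which lies on none of the others. Comparing the values of $g$ on the two sides of the hyperplane near this point shows that the corresponding coefficient is zero. Thus $\alpha_1=1$ and $\alpha_l=0$ for $l\ge2$, so $f=v(L)$.

***Part 4:*** *(Outputs without a solution)* Let $L_1,\dots,L_m$ be independent, with $m\ge2$. Then $\Lambda V=\mathbb R^m$, and the vectors $\Lambda w_j$ are dense in a neighbourhood of the origin.

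By Lemma 3.2 there is a nonempty open set $O\subset\mathbb R^m\setminus\{0\}$ such that $\sum_i c_iL_i$ is good for all $c\in O$. Take $c^0\in O$ and a basis of its orthogonal complement consisting of short vectors. Approximating this basis, we find independent vectors $\Lambda w_{j_1},\dots,\Lambda w_{j_{m-1}}$ which are all orthogonal to some $c\in O$.

The functional $L=\sum_i c_iL_i$ is good and vanishes at $w_{j_1},\dots,w_{j_{m-1}}$. Therefore

$$f_t=v(L)+\sum_{k=1}^{m-1}t_kr_{j_k}w_{j_k}\ \in K(L)\qquad\text{for all }t\in(-1,1)^{m-1}.$$

Fix $t\neq0$ and put $y=\Lambda f_t$. Every solution of $\Lambda f=y$ satisfies $L(f)=\|L\|$. So the minimal norm in the completion is one, and all minimal norm interpolants lie in $K(L)$. By Part 3 the only point of $V$ in this face is $v(L)$, and $\Lambda v(L)\neq y$. By Lemma 2.2, no interpolant in $V$ has a dual element in the span of the $L_i$.

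These outputs $y$ form a nonempty relatively open subset of the hyperplane $\{y:c\cdot y=\|L\|\}$, which does not contain the origin. Their positive multiples form an open subset of $\mathbb R^m$, and the same conclusion holds there by scaling. This proves 2, and the statement on proximinality follows from Lemma 2.2. ∎

### 3.2 Failure at a prescribed number of measurements

We now let the ambient space be any infinite dimensional separable reflexive Banach space $\mathcal B$, and write $D$ for its original unit ball. The first step reproduces the essential feature of James's example [7] in this generality.

**Lemma 3.5.** *There is a proper dense subspace $V\subset\mathcal B$ with the following property. For each rational $0<\varepsilon<1/4$ there is a closed symmetric convex set $K_0$, with $(1-2\varepsilon)D\subset K_0\subset D$, whose extreme points all lie in $V$.*

**Proof.** Choose a biorthogonal sequence $(u_i,u_i^*)$ with $\|u_i\|=1$. Let $V$ consist of those $x$ for which the numbers $u_i^*(x)$ span a finite dimensional vector space over $\mathbb Q$. This is a real linear subspace. It is proper, since it omits $\sum_i t_iu_i$ whenever the $t_i$ are absolutely summable and rationally independent.

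Put $\delta_i=\varepsilon2^{-i}$ and
$$A=\{x\in D:u_i^*(x)\in\delta_i\mathbb Z\text{ for all }i\}.$$
This is a weakly compact symmetric subset of $V$. Let $K_0$ be its closed convex hull. The extreme points of $K_0$ lie in $A$.

Any $x\in(1-\varepsilon)D$ can be moved into $A$ by adding a vector $\sum_i t_iu_i$ with $|t_i|\le\delta_i$, which has norm at most $\varepsilon$. Hence $\sup_AL\ge(1-2\varepsilon)\|L\|$ for every $L$. By separation $K_0\supset(1-2\varepsilon)D$, which also shows that $V$ is dense. ∎

The second step adds a face which misses $V$ and which takes $m+1$ successive maximisations to reach.

**Theorem 3.6.** *Let $\mathcal B$ be an infinite dimensional separable reflexive Banach space. It has a proper dense subspace $V$ such that for every $\eta>0$ the following norms exist, each within a factor $1+\eta$ of the given norm.*

1. *A norm for which $V$ has $(R_m)$ for every $m$.*
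2. *For each $m\ge1$, a norm for which $V$ has $(R_m)$ but not $(R_{m+1})$.*

**Proof.** Take $V$ and $K_0$ from Lemma 3.5, with $\varepsilon$ small. Every iterated face of $K_0$ contains an extreme point and so meets $V$. By Proposition 2.3, the norm with unit ball $K_0$ satisfies 1. For 2, fix $m$.

***Part 1:*** *(Construction)* By Mazur's theorem, applied to the support function of $K_0$, there is $L_1\neq0$ such that $K_0(L_1)$ is a single point $x_0$. This point lies in $V$. Extend $L_1$ to independent functionals $L_1,\dots,L_{m+1}$. Put $Y_0=\mathcal B$ and, for $1\le k\le m+1$,

$$Y_k=\bigcap_{i\le k}\ker L_i,\qquad H_k=\{x\in Y_{k-1}:L_k(x)<0\}.$$

Fix $p\notin V$. By (2), the points of $V$ are dense in $p+Y_{k-1}$, and hence in its relatively open subset $p+H_k$. By separability we can choose points
$$a_{kj}\in V\cap(p+H_k),\qquad\|a_{kj}-p\|\le\varepsilon/j,\qquad j\ge1,$$
such that, for each $k$, the positive multiples of the vectors $a_{kj}-p$ are dense in $H_k$.

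Let $C$ be the closed convex hull of the compact set consisting of $p$ and all the $a_{kj}$. We use the norm with unit ball
$$K=K_0+C-C.$$
It satisfies $(1-2\varepsilon)D\subset K\subset(1+2\varepsilon)D$.

***Part 2:*** *($V$ has $(R_m)$)* We show that every face $F=C(N_1,\dots,N_m)$ meets $V$. If $p\notin F$, then $F$ contains some $a_{kj}$ and we are done. Suppose $p\in F$. We claim that

$$C(N_1,\dots,N_k)\supset C\cap(p+Y_k)\qquad\text{for }0\le k\le m.$$

This is trivial for $k=0$. If it holds for $k-1$, then $C(N_1,\dots,N_{k-1})$ contains all the $a_{kj}$. As $p$ maximises $N_k$ on this face, $N_k(a_{kj}-p)\le0$ for all $j$. Hence $N_k\le0$ on the closure of $H_k$. This closure contains the subspace $Y_k$, so $N_k$ vanishes on $Y_k$. The claim follows for $k$.

For $k=m$ we obtain $a_{m+1,1}\in F\cap V$. Thus each summand in
$$K(N_1,\dots,N_m)=K_0(N_1,\dots,N_m)+C(N_1,\dots,N_m)-C(-N_1,\dots,-N_m)$$
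meets $V$, and Proposition 2.3 gives $(R_m)$.

***Part 3:*** *($V$ does not have $(R_{m+1})$)* By induction, $C(L_1,\dots,L_k)$ is the closed convex hull of $p$ and the points $a_{lj}$ with $l>k$. Therefore $C(L_1,\dots,L_{m+1})=\{p\}$.

The minimum of $L_1$ on $C$ is smaller than $L_1(p)$, and $a_{kj}\to p$ as $j\to\infty$. So $C(-L_1)$ is the convex hull of finitely many $a_{kj}$ and is contained in $V$. It follows that
$$K(L_1,\dots,L_{m+1})\subset x_0+p-C(-L_1)\subset p+V.$$
This face misses $V$, so $(R_{m+1})$ fails by Proposition 2.3. ∎

## 4 Consequences and Optimality

### 4.1 Tikhonov regularisation fails as well

The failure in Theorem 3.4 does not depend on requiring exact interpolation.

**Corollary 4.1.** *Let $V$ be the space of Theorem 3.4. Let $L_1,\dots,L_m$ be independent, with $m\ge2$, and let $\lambda>0$. For a nonempty open set of $y\in\mathbb R^m$, the functional*
$$\sum_{i=1}^m(L_i(f)-y_i)^2+\lambda\|f\|^2$$
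*has no minimiser in $V$.*

**Proof.** The formula $q(z)=\inf\{\|f\|:f\in V,\ \Lambda f=z\}$ defines a norm on $\mathbb R^m$. Let $P(y)$ be the unique minimiser of $z\mapsto|z-y|^2+\lambda q(z)^2$. This is a proximal map, so it is continuous. It is onto because $q^2$ has a subgradient at every point.

A minimiser in $V$ would be a minimal norm solution of $\Lambda f=P(y)$. There is none when $P(y)$ lies in the open set of Theorem 3.4. ∎

### 4.2 Two measurements suffice almost surely

One might hope to combine Theorems 3.4 and 3.6 into a space with $(R_m)$ in which every independent family of $m+1$ measurements fails. We now show that among separable spaces this is possible only for $m=1$.

**Lemma 4.2.** *Suppose $V$ has $(R_2)$. Then $V\cap K(L)$ is dense in $K(L)$ for every $L$. In particular:*

1. *every finite dimensional face $K(L)$ is contained in $V$;*
2. *if $V$ is strictly convex, then $V$ is a reflexive Banach space.*

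**Proof.** By Proposition 2.3, the convex set $V\cap K(L)$ contains a maximiser over $K(L)$ of every functional. By separation it is dense in $K(L)$. If $K(L)$ is finite dimensional, then $V\cap K(L)$ is closed, which gives 1.

If $V$ is strictly convex and $L\ne0$, then $V\cap K(L)$ is a single point and so equals $K(L)$. These faces cover the unit sphere of $\mathcal B$. Hence $V=\mathcal B$, which is reflexive. ∎

It remains to see that random measurements avoid the infinite dimensional faces. We use the monotonicity estimate behind Zajíček's results on points of multiplicity of monotone operators [15].

Let $(h_j)$ be a sequence with dense linear span in $V^*$. We consider random measurements

$$L_i=\sum_j\xi_{ij}h_j,\qquad i=1,\dots,m, \tag{6}$$

where the $\xi_{ij}$ are independent real random variables with densities, and the series converge in norm almost surely. When $V^*$ is separable, this includes independent samples from any centred Gaussian measure with full support.

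**Theorem 4.3.** *Let $V$ be a separable normed space with $(R_2)$, let $m\ge1$, and let $L_1,\dots,L_m$ be as in (6). Almost surely the following holds for all $y\in\Lambda V$ simultaneously: minimal norm interpolants exist in $\mathcal B$, and all of them lie in $V$. For these measurements, every nondecreasing function of the norm therefore has a representer theorem.*

**Proof.** The completion $\mathcal B$ is reflexive by Proposition 2.3, so minimal norm interpolants exist. By Lemma 2.2, applied in $\mathcal B$, each nonzero one lies in a multiple of a face $K(L)$ with $0\neq L\in\operatorname{span}\{L_i\}$. By Lemma 4.2 it suffices to show that almost surely all these faces have dimension less than $m$.

***Part 1:*** *(Functionals with large faces)* For a set $S$ of $m$ indices, let $H_S=(h_j)_{j\in S}\colon\mathcal B\to\mathbb R^m$. For a closed Euclidean ball $G\subset\mathbb R^m$ with rational centre and rational radius $\rho>0$, put
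$$\mathcal N(S,G)=\{L\in V^*:H_SK(L)\supset G\}.$$
These sets are norm closed, by weak compactness of $K$. The $h_j$ separate the points of $\mathcal B$, so every $L$ with $\dim K(L)\ge m$ belongs to one of these countably many sets.

Let $L,L'\in\mathcal N(S,G)$ and suppose $L'-L=\sum_{j\in S}u_jh_j+d$, where $u\in\mathbb R^m$ and $d\in V^*$. We claim that

$$\rho|u|\le2\|d\|. \tag{7}$$

For $u\neq0$, choose $x\in K(L)$ and $x'\in K(L')$ with $H_S(x-x')=\rho u/|u|$. Since $x$ and $x'$ maximise $L$ and $L'$ respectively,
$$0\le(L'-L)(x'-x)\le-\rho|u|+2\|d\|.$$
This proves (7).

***Part 2:*** *(The span avoids these functionals)* Fix $S$ and $G$, and consider the event that
$$L_1+c_2L_2+\dots+c_mL_m\in\mathcal N(S,G)\quad\text{for some }c\in\mathbb R^{m-1}. \tag{8}$$
It is measurable, since it defines an $F_\sigma$ subset of $(V^*)^m$.

Condition on all the random variables except $u=(\xi_{1j})_{j\in S}$. If $(u,c)$ and $(u',c')$ both satisfy the inclusion in (8), then (7) gives
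$$\rho|u-u'|\le2\Bigl\|\sum_{i\ge2}(c_i-c_i')L_i\Bigr\|.$$
The values of $u$ for which (8) holds thus form a Lipschitz image of a subset of $\mathbb R^{m-1}$. This is a null set in $\mathbb R^m$, so (8) has probability zero.

The same argument applies with any $L_i$ in place of $L_1$. Since $K(tL)=\pm K(L)$ for $t\neq0$, a countable union over $i$, $S$ and $G$ completes the proof. ∎

Theorem 3.4 shows that $(R_2)$ cannot be weakened to $(R_1)$ in Theorem 4.3: for $m\ge2$ the conclusion can then fail for every independent family. Theorem 3.6 shows that the exceptional null set cannot be removed, even if $(R_2)$ is strengthened to $(R_k)$ for any fixed $k$.

For strictly convex normed spaces, Lemma 4.2 shows that the reflexivity assumption of [13] is necessary even when completeness is not assumed, and that two measurements detect this. We do not know whether one measurement is enough in that case.

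## References

[1] A. Argyriou, C. A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *J. Mach. Learn. Res.* 10 (2009), 2507–2529.

[2] J. Blatter. Reflexivity and the existence of best approximations. In *Approximation Theory II*, Academic Press, 1976, 299–301.

[3] F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. In *Advances in Neural Information Processing Systems* 25, 2012.

[4] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler. *Banach Space Theory*. Springer, 2011.

[5] V. Indumathi. Proximinal subspaces of finite codimension in general normed linear spaces. *Proc. London Math. Soc.* (3) 45 (1982), 435–455.

[6] R. C. James. Characterizations of reflexivity. *Studia Math.* 23 (1964), 205–216.

[7] R. C. James. A counterexample for a sup theorem in normed spaces. *Israel J. Math.* 9 (1971), 511–512.

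[8] V. Kadets, G. López, M. Martín and D. Werner. Equivalent norms with an extremely nonlineable set of norm attaining functionals. *J. Inst. Math. Jussieu* 19 (2020), 259–279.

[9] C. A. Micchelli and M. Pontil. A function representation for learning in Banach spaces. In *Learning Theory (COLT 2004)*, Springer, 2004, 255–269.

[10] C. J. Read. Banach spaces with no proximinal subspaces of codimension 2. *Israel J. Math.* 223 (2018), 493–504.

[11] M. Rmoutil. Norm-attaining functionals need not contain 2-dimensional subspaces. *J. Funct. Anal.* 272 (2017), 918–928.

[12] K. Schlegel. When is there a representer theorem? Nondifferentiable regularisers and Banach spaces. arXiv:1804.09605.

[13] K. Schlegel. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284.

[14] K. Schlegel. Approximate representer theorems in non-reflexive Banach spaces. In *Algorithmic Learning Theory*, PMLR 117 (2020), 827–844.

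[15] L. Zajíček. On the points of multiplicity of monotone operators. *Comment. Math. Univ. Carolin.* 19 (1978), 179–189.
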